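\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\im}{\mathbf{i}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Noninteractive Locally Private Learning of Linear Models:\\ A Short Proof via Imaginary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Smith and Xu showed that every convex, $1$-Lipschitz generalized linear loss can be minimized under noninteractive local differential privacy (LDP) with a sample size linear in the dimension $p$. We give a short, elementary proof. Each player sends one Gaussian perturbation of her record. The server adds an equal amount of imaginary noise, which removes the bias from every polynomial, and runs ordinary stochastic gradient descent on the Bernstein polynomial of the loss, which is still convex. The proof needs no smoothing step, no reduction to the hinge loss, no composition theorem and no theory of inexact gradient oracles. The only result it quotes is the privacy of the Gaussian mechanism.

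The bound also improves: for excess risk $\alpha$, the exponent falls from $O(1/\alpha^3)$ to $O(1/\alpha^2)$. A small change to the protocol further reduces the dependence on the privacy parameter to $\epsilon^{-2}$.
\end{abstract}

\section{Introduction}

Under local differential privacy, the owner of a record randomizes it before anyone else sees it. If the server may question the owners one after another, it can minimize a convex loss by asking each of them for a noisy gradient at its current iterate. A noninteractive protocol has no such option. Every report is sent before the optimization starts, so it has to be useful at points that have not yet been chosen.

\paragraph{Problem Setting}
There are $n$ players, and player $i$ holds a record $(x_i,y_i)\in\R^p\times\R$. Write $D$ for the dataset. For a convex function $f$ of one variable and a convex constraint set $\C\subseteq\R^p$, the empirical risk and the excess empirical risk are
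\[
L(w;D)=\frac1n\sum_{i=1}^n f(y_i\ip{w}{x_i}),\qquad
\Err_D(w)=L(w;D)-\min_{v\in\C}L(v;D).
\]
We want a noninteractive LDP protocol whose output has expected excess risk at most $\alpha$ on every dataset, with $n$ as small as possible.

For arbitrary convex Lipschitz losses, the protocol of Smith, Thakurta and Upadhyay~\cite{STU} needs $n$ exponential in $p$. Wang, Smith and Xu showed that losses of the form above behave much better. Their main theorem gives the following guarantee, under the normalization stated as Assumption~1 in Section~\ref{sec:prelim}.

\begin{theorem}[Wang, Smith and Xu~\cite{WSX}]\label{thm:WSX}
Let $\epsilon,\delta\in(0,1]$, $\alpha>0$ and $d=32/\alpha^3$. Under Assumption~1, there is a noninteractive $(\epsilon,\delta)$-LDP protocol that achieves expected excess empirical risk at most $\alpha$ with sample size
\[
n=\tilde O\Big(\frac{d^{6d}C^d\,p}{\epsilon^{4d+4}\alpha^2}\Big),
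\]
where $C$ is a universal constant.\footnote{The notation $\tilde O$ suppresses the dependence on $\delta$. The gradient estimator of~\cite{WSX} multiplies $2d+2$ noisy factors, so the factor suppressed there is $\ln^{2d+2}(1.25/\delta)$.}
\end{theorem}

Their proof begins with the hinge loss. It smooths that loss and approximates the derivative of the smoothed function by a polynomial, using a theorem of Micchelli~\cite{Mic}. It estimates the polynomial from $d(d+1)+1$ noisy copies of each record, with privacy obtained by composition. The resulting gradients are biased, so it invokes the convergence theorem of Dvurechensky and Gasnikov~\cite{DG} for inexact stochastic oracles. Finally, it represents a general $f$ as an integral of absolute values plus an affine term, and repeats the analysis for a second algorithm that samples from this representation.

\paragraph{Our Contributions}
We start from the following question.
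\begin{quote}\em
Does Theorem~\ref{thm:WSX} already follow from one use of the Gaussian mechanism and the textbook analysis of stochastic gradient descent (SGD)?
\end{quote}
It does, because of two classical facts. First, the Bernstein polynomial $P$ of $f$ itself is close to $f$ and is convex, even when $f$ is not smooth. We can therefore minimize $P$ in place of $f$, and the approximation error never has to be tracked through the gradients. Second, real Gaussian noise plus independent imaginary Gaussian noise of the same size is invariant under complex rotations, so it does not bias any polynomial. One noisy report therefore gives an unbiased gradient of the new loss at every point.

We prove each fact in a short lemma. Together they give Theorem~\ref{thm:main}, which has the hypotheses, privacy guarantee and accuracy guarantee of Theorem~\ref{thm:WSX}, with a smaller sample size. In~\cite{WSX} the guarantee is stated for a particular protocol. We prove it for a simpler one, and Remark~\ref{rem:same} shows that our server can also work with their players' messages unchanged.

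\section{Related Work}

Learning in the local model was formalized by Kasiviswanathan et al.~\cite{KLNRS}, and Duchi, Jordan and Wainwright~\cite{DJW} determined the rates for interactive convex optimization. The noninteractive problem was raised in~\cite{STU}. Zheng, Mou and Wang~\cite{ZMW} treated smooth generalized linear losses by combining polynomial approximation, repeated noisy copies and an inexact gradient method. Estimators built from repeated noisy copies appear earlier, outside privacy, in~\cite{CSS}. Theorem~\ref{thm:WSX} extended the approach of~\cite{ZMW} to nonsmooth losses, and its journal version~\cite{WGSX} follows the same route. We owe the plan of approximating by a polynomial in the inner product to~\cite{ZMW,WSX}. Table~\ref{tab} compares the bounds. For the population risk under $\epsilon$-LDP, Dagan and Feldman~\cite{DF} proved that the sample size must be exponential in a power of $1/\alpha$ when $p$ is large.

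\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Method & Sample size & Noisy vectors per player\\
\hline
\cite{WSX,WGSX} & $p\,(\alpha\epsilon)^{-O(1/\alpha^3)}$ & $\Theta(1/\alpha^6)$\\
\hline
Theorem~\ref{thm:main} & $p\,(\alpha\epsilon)^{-O(1/\alpha^2)}$ & $1$\\
\hline
Corollary~\ref{cor:eps} & $p\,\epsilon^{-2}\alpha^{-O(1/\alpha^2)}$ & $1$\\
\hline
\end{tabular}
\caption{Noninteractive protocols for convex, $1$-Lipschitz generalized linear losses. Here $\alpha,\epsilon\le 1/2$ and $\delta$ is fixed.}\label{tab}
\end{table}

The closest work in method is by Dufraiche, Mangold, Perrot and Tommasi~\cite{DMPT}. They also run SGD on a single Gaussian release of each feature vector, and they remove the bias by inverting the Weierstrass transform. Averaging our estimator over the imaginary noise gives exactly this inverse transform. They require an infinitely differentiable loss, and their convergence theorem assumes a smooth, strongly convex risk, so it does not cover Theorem~\ref{thm:WSX}.

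None of our individual tools is new. Imaginary noise is a device from measurement error statistics, due to Stefanski~\cite{Ste} and Novick and Stefanski~\cite{NS}. The approximation and convexity properties of Bernstein polynomials go back to Bernstein and Popoviciu; see~\cite{Lor}. The gradient descent calculation is the standard one~\cite{Zin}. Our handling of sampling without replacement is a crude form of the comparison between used and unused records in~\cite{Sha}. Our contribution is to combine these tools into a direct proof of Theorem~\ref{thm:WSX}.

\section{Preliminaries}\label{sec:prelim}

{\bf Assumption 1}\quad
Every record satisfies $\|x_i\|\le1$ and $|y_i|\le1$, where $\|\cdot\|$ is the Euclidean norm. The set $\C$ is a nonempty closed convex subset of the unit ball. The function $f:[-1,1]\to\R$ is convex and $1$-Lipschitz.

\medskip
We put $u_i=y_ix_i$, so that $\|u_i\|\le1$ and the loss of player $i$ is $f(\ip{w}{u_i})$. We write $\Pi_\C$ for the Euclidean projection onto $\C$ and $\im=\sqrt{-1}$. For a complex vector $Z$ we write $\ip{w}{Z}=\sum_j w_jZ_j$, with no conjugation.

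\paragraph{Local differential privacy.}
In a noninteractive protocol, each player applies a randomized map to her record and sends the result to the server, once.

\begin{definition}
A randomized map $Q$ is $(\epsilon,\delta)$-LDP if $\Pr[Q(u)\in E]\le e^\epsilon\Pr[Q(u')\in E]+\delta$ for all inputs $u,u'$ and all events $E$. A noninteractive protocol is $(\epsilon,\delta)$-LDP if every player's map is.
\end{definition}

\begin{lemma}[Gaussian mechanism; {\cite[Theorem A.1]{DR}} with sensitivity $2$]\label{lem:gauss}
Let $\epsilon,\delta\in(0,1)$ and $\sigma^2>8\ln(1.25/\delta)/\epsilon^2$. On the unit ball of $\R^p$, the map $u\mapsto u+\sigma g$ with $g\sim\N(0,I_p)$ is $(\epsilon,\delta)$-LDP.
\end{lemma}

\paragraph{Bernstein polynomials.}
We use the Bernstein basis on the interval $[-1,1]$.

\begin{definition}
The $k$-th Bernstein polynomial of $f$ is
\[
P(s)=\sum_{j=0}^k f\Big(\frac{2j}{k}-1\Big)\,b_{j,k}(s),\qquad\text{where}\quad
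b_{j,k}(s)=\binom kj\Big(\frac{1+s}{2}\Big)^j\Big(\frac{1-s}{2}\Big)^{k-j}.
\]
\end{definition}

The product rule gives $b_{j,k}'=\frac k2(b_{j-1,k-1}-b_{j,k-1})$, where terms with an index out of range are zero. Hence, for any coefficients $a_j$,
\begin{equation}\label{eq:diff}
\Big(\sum_{j=0}^k a_jb_{j,k}\Big)'=\frac k2\sum_{j=0}^{k-1}(a_{j+1}-a_j)\,b_{j,k-1}.
\end{equation}

\section{Main Results}

Section~\ref{sec:proof} proves Theorem~\ref{thm:WSX}. Section~\ref{sec:eps} gives a refinement that the proof does not need.

\subsection{Sample Complexity for Convex Lipschitz Losses}\label{sec:proof}

Fix an integer $k\ge2$ and let $P$ be the $k$-th Bernstein polynomial of $f$. We first check that $P$ can stand in for $f$.

\begin{lemma}\label{lem:bern}
The polynomial $P$ has the following properties.
\begin{enumerate}
\item $f\le P\le f+1/\sqrt k$ on $[-1,1]$.
\item $P$ is convex on $[-1,1]$.
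\item $|P'(\zeta)|\le(1+|\zeta|)^{k-1}$ for every complex number $\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s\in[-1,1]$ we have $P(s)=\E f(S)$, where $S$ is the average of $k$ independent $\pm1$ variables of mean $s$. Jensen's inequality and the Lipschitz condition give
\[
0\le P(s)-f(s)\le\E|S-s|\le\sqrt{\operatorname{Var}S}\le1/\sqrt k .
\]
By~\eqref{eq:diff}, $P'=\sum_{j=0}^{k-1} c_jb_{j,k-1}$, where $c_j$ is the slope of the chord of $f$ from $2j/k-1$ to $2(j+1)/k-1$. These slopes are nondecreasing, so a second use of~\eqref{eq:diff} gives $P''\ge0$ on $[-1,1]$. They also satisfy $|c_j|\le1$, so the binomial theorem gives
\[
|P'(\zeta)|\le\Big(\frac{|1+\zeta|+|1-\zeta|}{2}\Big)^{k-1}\le(1+|\zeta|)^{k-1}.\qedhere
\]
\end{proof}

The gradient of $w\mapsto P(\ip wu)$ is $P'(\ip wu)\,u$, which is a polynomial in $u$. The server sees only $u+\sigma g$. The next lemma says that it should add imaginary noise and then substitute the result for $u$.

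\begin{lemma}\label{lem:grad}
Let $u,w$ lie in the unit ball of $\R^p$, let $\sigma\ge1$, and let $g,h\sim\N(0,I_p)$ be independent. Put
\[
Z=u+\sigma(g+\im h),\qquad G=\operatorname{Re}\big[P'(\ip wZ)\,Z\big].
\]
Then $\E G=P'(\ip wu)\,u$ and $\E\|G\|^2\le p\,(16k\sigma^2)^k$.
\end{lemma}

\begin{proof}
The vector $\xi=g+\im h$ has the same law as $e^{\im\theta}\xi$ for every real $\theta$. If $H$ is a monomial of total degree $m\ge1$, then $\E H(\xi)=e^{\im m\theta}\E H(\xi)$ for all $\theta$, and so $\E H(\xi)=0$. Expanding in monomials of $\xi$, we get
\begin{equation}\label{eq:mean}
\E\,q(u+\sigma\xi)=q(u)\qquad\text{for every polynomial } q.
\end{equation}
Taking $q(z)=P'(\ip wz)z_j$ for each $j$ proves the first claim.

A standard normal variable has $2k$-th moment $1\cdot3\cdots(2k-1)\le k^k$, by the AM--GM inequality. For any $v$ in the unit ball of $\R^p$, the triangle inequality in $L^{2k}$ therefore gives
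\begin{equation}\label{eq:moment}
\big\|\,1+|\ip vZ|\,\big\|_{L^{2k}}\le2+2\sigma\sqrt k\le4\sigma\sqrt k .
\end{equation}
Apply this with $v=w$ and with $v$ the $j$-th coordinate vector. By Lemma~\ref{lem:bern}(3) and H\"older's inequality with exponents $k/(k-1)$ and $k$,
\[
\E G_j^2\le\E\big[(1+|\ip wZ|)^{2k-2}\,|Z_j|^2\big]\le(4\sigma\sqrt k)^{2k}.
\]
Summing over the $p$ coordinates proves the second claim.
\end{proof}

Algorithm~\ref{alg} runs projected SGD with this estimator. Every $w\in\C$ has $\Err_D(w)\le2$, so we may assume $\alpha\le2$. The parameters are
\begin{equation}\label{eq:par}
\sigma^2=\frac{32\ln(1.25/\delta)}{\epsilon^2},\quad
k=\Big\lceil\frac9{\alpha^2}\Big\rceil,\quad
M^2=p\,(16k\sigma^2)^k,\quad
T=\lceil4kM^2\rceil,\quad
\eta=\frac{2}{M\sqrt T}.
\end{equation}
For $\epsilon,\delta\in(0,1]$ we have $\sigma\ge1$ and $k\ge2$, as the lemmas require.

\begin{algorithm}[ht]
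\caption{Imaginary Noise-LDP}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} records $(x_i,y_i)$ held by the players; the function $f$; the set $\C$; the parameters~\eqref{eq:par}.
\STATE Each player $i$ draws $g_i\sim\N(0,I_p)$ and sends $z_i=y_ix_i+\sigma g_i$.
\STATE The server fixes any $w_1\in\C$ and draws a uniformly random permutation $\pi$ of the players.
\FOR{$t=1,\dots,T$}
\STATE Draw $h_t\sim\N(0,I_p)$ and set $Z_t=z_{\pi(t)}+\im\sigma h_t$.
\STATE Set $G_t=\operatorname{Re}[P'(\ip{w_t}{Z_t})Z_t]$ and $w_{t+1}=\Pi_\C(w_t-\eta G_t)$.
\ENDFOR
\STATE {\bfseries Output:} $\bar w=\frac1T\sum_{t=1}^Tw_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1]$, $\alpha\in(0,2]$ and $k=\lceil9/\alpha^2\rceil$. Under Assumption~1, Algorithm~\ref{alg} is a noninteractive $(\epsilon,\delta)$-LDP protocol, and $\E\,\Err_D(\bar w)\le\alpha$ for every dataset $D$ of size
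\begin{equation}\label{eq:n}
n\ \ge\ 10k^{3/2}M^2\ =\ 10\,p\,k^{3/2}\Big(\frac{512\,k\ln(1.25/\delta)}{\epsilon^2}\Big)^{k}.
\end{equation}
\end{theorem}

\begin{proof}
Privacy is trivial if $\delta=1$. Otherwise it follows from Lemma~\ref{lem:gauss}, applied with $2\epsilon/3$ in place of $\epsilon$.

Let $w^*$ minimize $L(\cdot\,;D)$ over $\C$, and put $\Delta_i(w)=f(\ip w{u_i})-f(\ip{w^*}{u_i})$. Thus $\Err_D(w)$ is the average of the $\Delta_i(w)$. By~\eqref{eq:n} we have $T\le n$. No report is used twice, so $(g_{\pi(t)},h_t)$ is a standard Gaussian vector independent of $(w_t,\pi(t))$, and Lemma~\ref{lem:grad} applies conditionally on $(w_t,\pi(t))$. It gives $\E\|G_t\|^2\le M^2$ and, with $u=u_{\pi(t)}$,
\begin{align}
\E\ip{G_t}{w_t-w^*}&=\E\big[P'(\ip{w_t}{u})\,\ip{w_t-w^*}{u}\big]\notag\\
&\ge\E\big[P(\ip{w_t}{u})-P(\ip{w^*}{u})\big]\ \ge\ \E\,\Delta_{\pi(t)}(w_t)-\frac1{\sqrt k}.\label{eq:one}
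\end{align}
The two inequalities are parts (2) and (1) of Lemma~\ref{lem:bern}.

Projection onto $\C$ does not increase the distance to $w^*$, so
\[
2\eta\ip{G_t}{w_t-w^*}\le\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2+\eta^2\|G_t\|^2 .
\]
Summing over $t$ and using $\|w_1-w^*\|\le2$, we obtain
\begin{equation}\label{eq:two}
\frac1T\sum_{t=1}^T\E\ip{G_t}{w_t-w^*}\le\frac{2}{\eta T}+\frac{\eta M^2}{2}=\frac{2M}{\sqrt T}.
\end{equation}

Given the first $t-1$ steps, $w_t$ is fixed and $\pi(t)$ is uniform among the unused players. The $n$ numbers $\Delta_i(w_t)$ lie in $[-2,2]$, so deleting $t-1$ of them moves their average by at most $4(t-1)/n$. Hence
\begin{equation}\label{eq:three}
\E\,\Err_D(w_t)\le\E\,\Delta_{\pi(t)}(w_t)+\frac{4(t-1)}{n}.
\end{equation}

Average~\eqref{eq:three} over $t$, and use~\eqref{eq:one}, \eqref{eq:two} and the convexity of $\Err_D$. This gives
\begin{equation}\label{eq:final}
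\E\,\Err_D(\bar w)\le\frac{2M}{\sqrt T}+\frac1{\sqrt k}+\frac{2T}{n}.
\end{equation}
Since $4kM^2\le T\le5kM^2$ and $n\ge10k^{3/2}M^2$, each term is at most $1/\sqrt k\le\alpha/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:WSX}]
For $\alpha\le2$ we have $k\le13/\alpha^2\le32/\alpha^3=d$. The right side of~\eqref{eq:n} increases with $k$, so it is at most
\[
\frac{10\,d^{\,d+3/2}\,512^d\,p}{\epsilon^{2d}}\,\ln^d(1.25/\delta)=\tilde O\Big(\frac{d^{6d}C^d\,p}{\epsilon^{4d+4}\alpha^2}\Big).\qedhere
\]
\end{proof}

\begin{remark}
The protocol is efficient. The server needs $f$ at only $k+1$ points, and each of its $T\le n$ steps costs $O(p+k)$ arithmetic operations and one projection. The proof also covers the population risk for i.i.d.\ records. Take $w^*$ to be a population minimizer. Then $u_{\pi(t)}$ is independent of $w_t$, so $\E\,\Delta_{\pi(t)}(w_t)$ is exactly the expected excess population risk of $w_t$, and~\eqref{eq:three} is not needed.
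\end{remark}

\begin{remark}\label{rem:same}
In Algorithm~2 of~\cite{WSX}, the first part of player $i$'s message is $(x_i,y_i)+\N(0,\sigma^2I_{p+1})$, with the same $\sigma$ as in~\eqref{eq:par}. That part alone is enough for our server. Add imaginary noise of the same size to get $(X,Y)$, and use $Z=YX$. Identity~\eqref{eq:mean} in $p+1$ variables shows that $G$ is still unbiased. Since $X$ and $Y$ are independent, \eqref{eq:moment} holds with the bound $1+(1+2\sigma\sqrt k)^2\le10k\sigma^2$. The rest of the accuracy proof is unchanged with $M^2=p\,(10k\sigma^2)^{2k}$, and the resulting sample size $10k^{3/2}M^2$ is again within the bound of Theorem~\ref{thm:WSX}.
\end{remark}

\subsection{Extension to Quadratic Dependence on $1/\epsilon$}\label{sec:eps}

Wang, Smith and Xu point out that their bound is far from the rate $\epsilon^{-2}$. We can reach that rate by privacy amplification through subsampling~\cite{KLNRS}, because the record $u=0$ has zero gradient.

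\begin{corollary}\label{cor:eps}
In the setting of Theorem~\ref{thm:main}, there is a noninteractive $(\epsilon,\delta)$-LDP protocol with expected excess empirical risk at most $\alpha$ whenever
\[
n\ge\frac{90\,p}{\epsilon^2}\,k^{3/2}\big(512\,k\ln(1.25/\delta)\big)^k .
\]
\end{corollary}

\begin{proof}
Let $\rho=\epsilon/3$. Each player secretly keeps $u_i$ with probability $\rho$ and otherwise replaces it by $0$. Then run Algorithm~\ref{alg} with $\sigma^2=32\ln(1.25/\delta)$ and $T=\lceil4kM^2/\rho^2\rceil$, keeping the formulas for $M$ and $\eta$.

Let $\mu_u$ be the law of $u+\sigma g$, so that a report has law $\nu_u=(1-\rho)\mu_0+\rho\mu_u$. As before, $\mu_u(E)\le e\,\mu_v(E)+\delta$ for all $u,v$ in the unit ball. Averaging the cases $v=0$ and $v=u'$ with weights $1-\rho$ and $\rho$ gives $\mu_u(E)\le e\,\nu_{u'}(E)+\delta$. Therefore
\[
\nu_u(E)\le\nu_{u'}(E)+\rho\,\mu_u(E)\le(1+e\rho)\,\nu_{u'}(E)+\delta\le e^\epsilon\nu_{u'}(E)+\delta .
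\]

For accuracy, apply Lemma~\ref{lem:grad} to both $u_{\pi(t)}$ and $0$. The bound $\E\|G_t\|^2\le M^2$ still holds, and the conditional mean of $G_t$ is multiplied by $\rho$. Hence~\eqref{eq:one} holds with $G_t/\rho$ in place of $G_t$, and~\eqref{eq:final} holds with first term $2M/(\rho\sqrt T)$. Since $n\ge10k^{3/2}M^2/\rho^2$, each of the three terms is again at most $\alpha/3$.
\end{proof}

\section{Discussion}

The proof shows where each part of the sample complexity comes from. The polynomial $P'$ is evaluated at a one-dimensional projection of the noise, so its large moments do not involve $p$. The dimension enters only once, in the sum over coordinates that ends Lemma~\ref{lem:grad}. The players' reports depend on neither $f$, $\C$ nor $\alpha$, so all three can be chosen after the data are collected. The exponent $1/\alpha^2$ comes from the rate of Bernstein approximation. We chose these polynomials because their convexity is immediate, and we do not claim that the exponent is optimal.

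\end{document}
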